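\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\Cd}{\mathcal{C}^{\mathrm{d}}}
\newcommand{\Ct}{\mathcal{C}^{\mathrm{t}}}
\newcommand{\Zc}{Z_{\mathrm{c}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Data-driven control under $\ell_p$ noise bounds, $2\le p<\infty$,\\ with dimension-free conservatism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
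We study quadratic stabilization of an unknown linear system, in discrete or continuous time, from noisy input and state data of full row rank. For an energy bound on the noise, Bisoffi, De Persis and Tesi proved this problem equivalent to a linear matrix inequality. We extend their theorem to $\ell_p$ bounds with $2\le p<\infty$, through convex conditions that are sufficient, and necessary up to an explicit factor. For a directional bound, which is the energy bound at $p=2$, our condition holds as soon as some state feedback, even a nonlinear one, quadratically stabilizes all systems consistent with a noise level $\sqrt{p-1}$ times larger. For a bound on the sum of the $p$-th powers of the sample norms, a second condition attains, relative to linear feedback, the factor $\gamma_p$, the $L^p$ norm of a standard Gaussian variable. No polynomial-time test has a smaller factor unless $\mathrm{P}=\mathrm{NP}$. The second condition also holds whenever a linear feedback quadratically stabilizes the consistent set dilated by $(p-1)\gamma_p$ about the $\ell_p$ regression estimate. All factors are independent of the system dimensions and of the number of samples, and equal one at $p=2$.
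\end{abstract}

\section{Introduction}

\subsection*{Motivation and $\ell_p$ bounds}

A finite noisy experiment does not single out a linear system. It leaves a set of systems that explain the measurements within the assumed noise bound, and a controller computed from the data must work for the entire set. Bisoffi, De Persis and Tesi \cite{BDT} solved this problem when the matrix $D$ of noise samples obeys the energy bound $DD^\top\preceq\Delta\Delta^\top$. For data of full row rank the set is then a matrix ellipsoid, and Petersen's lemma turns its quadratic stabilization into an equivalent linear matrix inequality (LMI) \cite[Thms.~1--2]{BDT}.

An energy bound lets the whole noise budget fall on the few most informative samples. A bound on $p$-th powers with $p>2$ limits such concentration, and approaches an instantaneous bound as $p$ grows. The consistent set, however, is in general no longer a matrix ellipsoid. H\"older's inequality leads back to an energy bound, but with $T$ samples it can reduce the tolerated noise level by the factor $T^{1/2-1/p}$. More generally, the tightness of ellipsoidal over-approximations is left unquantified in \cite[\S4.4]{BDT}. We show that for $\ell_p$ bounds the loss depends on $p$ alone, provided the ellipsoid is chosen from a suitable family together with the controller.

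\subsection*{Contributions}

Our results concern quadratic stabilization of linear systems in discrete and continuous time, data of full row rank, and $2\le p<\infty$.
\emph{(C1)} For a directional $\ell_p$ bound, we give a convex condition that is sufficient, and necessary up to the factor $\sqrt{p-1}$ in the noise level, even against nonlinear state feedback (Theorem~\ref{thm:dir}). Its case $p=2$ contains \cite[Thms.~1--2]{BDT}.
\emph{(C2)} For the bound $\sum_i|d_i|^p\le\delta^p$, we give a condition with one more matrix variable, whose factor against linear feedback is the Gaussian moment $\gamma_p$ (Theorem~\ref{thm:tot}). For instance, $\gamma_4=3^{1/4}<1.32$.
\emph{(C3)} The latter condition is also necessary up to a dilation of the consistent set itself, by $(p-1)\gamma_p$ against linear feedback (Theorem~\ref{thm:tot}). This guarantee stays informative when the data have made that set very small.
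\emph{(C4)} For $p>2$, no polynomial-time test attains a factor below $\gamma_p$, in either sense, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). Under this hypothesis the constant in \emph{(C2)} is optimal, and a tractable exact condition is impossible for $p>2$.

\subsection*{Relations with the literature}

\emph{(C1)} Exact LMI conditions are known when the noise obeys one quadratic matrix inequality \cite{WCM,BDT}, also without rank assumptions \cite{WCET} and with measurement errors \cite{BLDM}. For instantaneous bounds, one multiplier per sample gives sufficient conditions \cite{WCM,Tradeoffs,BSA,BLDM}. We use such multipliers with a different normalization; what is new is the converse. At $p=2$, its extension to nonlinear feedback agrees with a classical result on norm-bounded uncertainty \cite{RK}.

\emph{(C2)} Huang, Camlibel and van Waarde \cite{HCW} recently obtained an exact LMI for Frobenius norm bounds, which covers the case $p=2$ of \emph{(C2)}. From them we take the idea of subtracting the least-squares residual before bounding a matrix by its trace. Here the residual depends on the multipliers, and we keep the problem convex by turning it into a decision variable.

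\emph{(C3)} We know of no earlier converse of this kind for non-ellipsoidal consistent sets. The proof compares upper and lower bounds on the Taylor remainder of $|\cdot|^p$, a device used for $\ell_p$ regression in \cite{AKPS}.

\emph{(C4)} The constant $\gamma_p$ is the approximation threshold for fitting a hyperplane in the $\ell_p$ sense. The algorithm is in \cite{DTV}, and the hardness result, on which our reduction rests, is in \cite{GRSW}.

As for technique, rounding with random signs in an eigenbasis comes from \cite{NRT} and the approximate S-lemma \cite{BNR}; see \cite{JKN} for related bounds on matrix norms. The planar rotation in Proposition~\ref{prop:round} is that of \cite{SZ}, and Lemma~\ref{lem:ext} is in the spirit of Maurey's extension theorem \cite{Maurey}. Rounding yields only a vector. Our task is to complete that vector to a system that explains all the data, and to do so without losing the constant.

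\subsection*{Structure}

Section~\ref{sec:prel} sets up the problem. Section~\ref{sec:main} contains the two design theorems. Section~\ref{sec:disc} proves optimality and interprets the results, and Section~\ref{sec:ex} gives two examples. Elementary estimates are proved in the appendix.

\section{Preliminaries and problem setting}
\label{sec:prel}

\subsection{Notation and two classical inequalities}

We write $|a|_p$ for the $p$-norm of a vector, $|a|:=|a|_2$, and $\|A\|$ for the induced 2-norm. The stack of column vectors $a$, $b$ is $(a,b)$. All random vectors take finitely many values, called outcomes. Unless stated otherwise, $p\in[2,\infty)$. We set
\[
\gamma_p:=\sqrt2\,\Big(\frac{\Gamma(\frac{p+1}{2})}{\sqrt\pi}\Big)^{1/p},\qquad
\hat\gamma_p:=2^{1/2-1/p}\gamma_p .
\]
The number $\gamma_p$ is the $L^p$ norm of a standard Gaussian variable, and $\gamma_p\sim\sqrt{p/e}$ as $p\to\infty$. We have
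\begin{equation}
\label{eq:gamma}
1\le\gamma_p\le\hat\gamma_p\le\sqrt{p-1},
\end{equation}
where the last inequality is checked in Appendix~\ref{app:gamma}. Our first tool is the sharp Khintchine inequality.

\begin{fact}[\cite{Haagerup}]
\label{fact:khin}
If $\varepsilon$ is a vector of independent uniform signs, then $\E|c^\top\varepsilon|^p\le\gamma_p^p|c|^p$ for each real vector $c$.
\end{fact}

A positive semidefinite quadratic form $f$ is a sum of squares of linear forms. Hence Fact~\ref{fact:khin} and the triangle inequality in $L^{p/2}$ give
\begin{equation}
\label{eq:khin}
\E f(\varepsilon)^{p/2}\le\gamma_p^p\,(\E f(\varepsilon))^{p/2}.
\end{equation}
Our second tool is the smoothness of the squared $p$-norm.

\begin{fact}[see \cite{DGVW}]
\label{fact:smooth}
For each $a\in\real^T$ there is $a^*\in\real^T$ such that $|a+b|_p^2\le|a|_p^2+2b^\top a^*+(p-1)|b|_p^2$ for all $b\in\real^T$.
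\end{fact}

\subsection{Problem formulation}

The plant is
\[
x^+=A_\star x+B_\star u+d\qquad\text{or}\qquad \dot x=A_\star x+B_\star u+d,
\]
with $x,d\in\real^n$, $u\in\real^m$ and unknown $A_\star$, $B_\star$. For $i=0,\dots,T-1$, an experiment supplies the state $x_i$, the input $u_i$, and the vector $x_i^\circ$, which is the next state in discrete time and the state derivative in continuous time. Let $w_i:=(x_i,u_i)$. As in \cite{BDT}, we require the following throughout.

\begin{assumption}
\label{ass:rank}
The vectors $w_0,\dots,w_{T-1}$ span $\real^{n+m}$.
\end{assumption}

We identify a system $(A,B)$ with $Z:=[A~~B]^\top$. To explain the data, $Z$ needs the noise samples
\[
d_i(Z):=x_i^\circ-Z^\top w_i .
\]
We consider a \emph{directional} bound, given by a matrix $\Delta$ with $n$ rows, and a \emph{total} bound, given by a scalar $\delta\ge0$. When the noise level is multiplied by $\kappa\ge1$, the systems consistent with these bounds form the sets
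\begin{align}
\Cd_\kappa&:=\Big\{Z\colon \sum_i|y^\top d_i(Z)|^p\le\kappa^p|\Delta^\top y|^p\text{ for all }y\in\real^n\Big\},\label{eq:Cd}\\
\Ct_\kappa&:=\Big\{Z\colon \sum_i|d_i(Z)|^p\le\kappa^p\delta^p\Big\}.\label{eq:Ct}
\end{align}
We write $\Cd:=\Cd_1$ and $\Ct:=\Ct_1$. Each is nonempty if the actual noise satisfies the corresponding bound. For $p=2$, $\Cd$ is the set of \cite{BDT}. For $\Delta=\delta I$ we have $\Ct_\kappa\subseteq\Cd_\kappa$.

A \emph{feedback} is any map $k\colon\real^n\to\real^m$ with $k(0)=0$; no regularity is imposed. Given $P=P^\top\succ0$, we say that $(k,P)$ \emph{stabilizes} $Z$ if, for every $x\ne0$, the vector $v:=Ax+Bk(x)$ satisfies
\begin{equation}
\label{eq:stab}
v^\top P^{-1}v<x^\top P^{-1}x\ \text{ (discrete time)},\qquad x^\top P^{-1}v<0\ \text{ (continuous time)}.
\end{equation}
A set is \emph{quadratically stabilized by $k$} if there is one $P$ for which $(k,P)$ stabilizes all its elements. For $k(x)=Kx$, \eqref{eq:stab} is equivalent to $(A+BK)P(A+BK)^\top\prec P$ and to $(A+BK)P+P(A+BK)^\top\prec0$, respectively, which are the requirements of \cite{BDT}. We seek a linear feedback that quadratically stabilizes $\Cd$ or $\Ct$.

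\subsection{Weighted ellipsoids and reformulation of the LMIs}

Let $\psi_i:=(x_i^\circ,-w_i)$ and let $\Psi$ be the matrix with rows $\psi_i^\top$. We split vectors $\xi\in\real^{2n+m}$ as $\xi=(y,\zeta)$ with $y\in\real^n$, and call $\zeta_u$ the last $m$ entries of $\zeta$. Then $\psi_i^\top(y,Zy)=y^\top d_i(Z)$, and Assumption~\ref{ass:rank} says that
\begin{equation}
\label{eq:rank}
y=0\text{ and }\Psi\xi=0\quad\Longrightarrow\quad\xi=0 .
\end{equation}
For $\tau\in\real^T$ and a symmetric $\Theta\in\real^{n\times n}$, define
\begin{equation}
\label{eq:N}
\mb N(\tau,\Theta):=\sum_i\tau_i\psi_i\psi_i^\top-\bmat{\Theta&0\\0&0},
\quad\text{so that}\quad
\bmat{I\\Z}^\top\!\mb N(\tau,\Theta)\bmat{I\\Z}=\sum_i\tau_id_i(Z)d_i(Z)^\top-\Theta .
\end{equation}
The weights range over the compact convex set $\mathcal T:=\{\tau\ge0\colon|\tau|_{p/(p-2)}\le1\}$, which is $[0,1]^T$ for $p=2$. By duality of norms,
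\begin{equation}
\label{eq:dual}
\max_{\tau\in\mathcal T}\sum_i\tau_ih_i=|h|_{p/2}\qquad\text{for all }h\ge0 .
\end{equation}
For rational $p$, the set $\mathcal T$ has a second-order cone representation \cite{BN}.

For a symmetric $\mb N=\smat{\mb C&\mb B^\top\\ \mb B&\mb A}$ with $\mb C\in\real^{n\times n}$, we denote by $\mathrm{LMI}(\mb N)$ the following condition of \cite{BDT} on $Y\in\real^{m\times n}$ and $P=P^\top\succ0$, in discrete and continuous time respectively:
\begin{equation}
\label{eq:lmi}
\bmat{-P-\mb C&0&\mb B^\top\\0&-P&\smat{P\\Y}^\top\\ \mb B&\smat{P\\Y}&-\mb A}\prec0,
\qquad\qquad
\bmat{-\mb C&\mb B^\top-\smat{P\\Y}^\top\\ \mb B-\smat{P\\Y}&-\mb A}\prec0 .
\end{equation}
To treat both cases at once, we associate with $P$ a quadratic form $q$ and a subspace $\mathcal L$ of pairs $(x,\xi)$:
\begin{align*}
q(x,u,\xi)&:=2\zeta^\top(x,u)-y^\top Py-x^\top P^{-1}x,&\mathcal L&:=\real^n\times\real^{2n+m}&&\text{(discrete time)},\\
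q(x,u,\xi)&:=2\zeta^\top(x,u),&\mathcal L&:=\{(x,\xi)\colon x=Py\}&&\text{(continuous time)}.
\end{align*}

\begin{lemma}
\label{lem:reform}
Let $P\succ0$.
\begin{enumerate}
\item[(a)] For $\mu>0$, the pair $(KP/\mu,P/\mu)$ solves $\mathrm{LMI}(\mb N)$ if and only if the form $q(x,Kx,\xi)-\mu\,\xi^\top\mb N\xi$ is negative definite on $\mathcal L$.
\item[(b)] $(k,P)$ stabilizes $Z$ if and only if $q(sx,sk(x),\xi)<0$ for all $s\in\real$, $x\in\real^n$ and $\xi=(y,Zy)$ such that $y\neq0$ and $(sx,\xi)\in\mathcal L$.
\item[(c)] If $(Y,P)$ solves $\mathrm{LMI}(\mb N(\tau,\Theta))$, then $k(x)=YP^{-1}x$ and $P$ stabilize every $Z$ with $\sum_i\tau_id_i(Z)d_i(Z)^\top\preceq\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Insert $(KP/\mu,P/\mu)$ in \eqref{eq:lmi}, evaluate the two quadratic forms at $(y,-P^{-1}x,-\zeta)$ and $(y,-\zeta)$ respectively, and multiply by $\mu$.

(b) Let $v=Z^\top(x,k(x))$. In discrete time,
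\[
q(sx,sk(x),\xi)=2sy^\top v-y^\top Py-s^2x^\top P^{-1}x\le s^2(v^\top P^{-1}v-x^\top P^{-1}x).
\]
Under \eqref{eq:stab} this is negative if $sx\neq0$. If $sx=0$, then $sv=0$ and $q=-y^\top Py<0$. Conversely, \eqref{eq:stab} is trivial if $v=0$, and otherwise follows by taking $s=1$, $y=P^{-1}v$. In continuous time, $sx=Py\ne0$ and $q=2s^2x^\top P^{-1}v$, which gives both directions.

(c) By \eqref{eq:N}, $\xi^\top\mb N\xi\le0$ for $\xi=(y,Zy)$. Apply (a) with $\mu=1$, and then (b).
\end{proof}

\section{Data-driven control under $\ell_p$ bounds}
\label{sec:main}

The next proposition takes over the role that the necessity part of Petersen's lemma has in \cite{BDT}. For a feedback $k$, let
\begin{equation}
\label{eq:g}
g(k):=\gamma_p\ \text{ if $k$ is linear},\qquad g(k):=\hat\gamma_p\ \text{ otherwise}.
\end{equation}

\begin{proposition}
\label{prop:round}
Let $\mathcal N$ be a nonempty convex set of symmetric matrices such that $\mathrm{LMI}(\mb N)$ is infeasible for each $\mb N\in\mathcal N$. For every feedback $k$ and every $P\succ0$ there is a random vector $\xi$, not identically zero, such that:
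\begin{enumerate}
\item[(R1)] $\E\,\xi^\top\mb N\xi\le0$ for all $\mb N\in\mathcal N$;
\item[(R2)] $\E f(\xi)^{p/2}\le g(k)^p(\E f(\xi))^{p/2}$ for each positive semidefinite quadratic form $f$;
\item[(R3)] if an outcome equals $(y,Zy)$ with $y\ne0$, then $(k,P)$ does not stabilize $Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal K$ consist of the gain of $k$ if $k$ is linear, and let $\mathcal K=\real^{m\times n}$ otherwise. Put $q_K(x,\xi):=q(x,Kx,\xi)$. The forms $q_K-\mu\,\xi^\top\mb N\xi$ with $K\in\mathcal K$, $\mu>0$, $\mb N\in\mathcal N$ make up a convex set. By Lemma~\ref{lem:reform}(a), this set misses the open cone of negative definite forms on $\mathcal L$. By separation, there is a nonzero matrix $\Xi\succeq0$ with range in $\mathcal L$ whose trace pairing $\langle\Xi,\cdot\rangle$ with each of these forms is nonnegative. Letting $\mu\to\infty$ and $\mu\to0$ gives
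\begin{equation}
\label{eq:sep}
\tr(\Xi_{\xi\xi}\mb N)\le0\ \text{ for all }\mb N\in\mathcal N,\qquad
\langle\Xi,q_K\rangle\ge0\ \text{ for all }K\in\mathcal K .
\end{equation}
The block $\Xi_{\xi\xi}$ is nonzero. Otherwise $\Xi_{xx}$ would vanish too, by the second inequality in discrete time and by $x=Py$ in continuous time.

We use the following construction. Given $\Xi_0\succeq0$ and a quadratic form with matrix $M$, factor $\Xi_0=GG^\top$. After multiplying $G$ on the right by an orthogonal matrix, $G^\top MG$ is diagonal. For independent uniform signs $\varepsilon$, the vector $G\varepsilon$ lies in the range of $\Xi_0$ and has second moment $\Xi_0$. Moreover, the form equals $\tr(M\Xi_0)$ at \emph{every} outcome.

\emph{Linear $k$.} Apply the construction to $\Xi$ and $q_K$, and call the result $(x,\xi)$. Then (R1) follows from \eqref{eq:sep} and (R2) from \eqref{eq:khin}. Since $q(x,Kx,\xi)\ge0$ at every outcome, Lemma~\ref{lem:reform}(b) gives (R3).

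\emph{Nonlinear $k$.} The pairing $\langle\Xi,q_K\rangle=\langle\Xi,q_0\rangle+2\tr(K\Xi_{x\zeta_u})$ is nonnegative for all $K$, so $\Xi_{x\zeta_u}=0$. With $\dagger$ denoting the pseudoinverse, split
\[
\Xi=\Xi'+\Xi'',\qquad \Xi':=\bmat{\Xi_{xx}\\ \Xi_{\xi x}}\Xi_{xx}^\dagger\bmat{\Xi_{xx}\\ \Xi_{\xi x}}^\top .
\]
By Schur complement both terms are positive semidefinite, so their ranges lie in $\mathcal L$. Vectors in the range of $\Xi'$ have $\zeta_u=0$, and those in the range of $\Xi''$ have $x=0$. Apply the construction to $\Xi'$ and to $\Xi''$, with the form $q_0$ and independent signs. This gives $(x,\xi')$ and $(0,\xi'')$. Since $\zeta'_u=0$, every outcome satisfies
\[
q(x,k(x),\xi')+q(0,0,\xi'')=q_0(x,\xi')+q_0(0,\xi'')=\langle\Xi,q_0\rangle\ge0 .
\]
Thus, for each choice of signs, the quadratic form $(s,t)\mapsto q(sx,sk(x),s\xi'+t\xi'')$ on $\real^2$ has nonnegative trace. Bisecting its eigenvectors gives an orthonormal basis $(s_1,t_1)$, $(s_2,t_2)$ at both of whose elements the form is nonnegative. Let $\xi_j:=s_j\xi'+t_j\xi''$. By orthonormality,
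\[
f(\xi_1)+f(\xi_2)=f(\xi')+f(\xi'')\quad\text{for every quadratic form }f .
\]
Finally, let $\xi:=\sqrt2\,\xi_j$, with $j$ uniform in $\{1,2\}$ and independent of the signs. The last identity shows $\E\,\xi\xi^\top=\Xi_{\xi\xi}$, hence (R1). Lemma~\ref{lem:reform}(b) with $s=\sqrt2s_j$ gives (R3). For positive semidefinite $f$,
\[
\E f(\xi)^{p/2}=2^{p/2-1}\E\big[f(\xi_1)^{p/2}+f(\xi_2)^{p/2}\big]\le2^{p/2-1}\E\big(f(\xi')+f(\xi'')\big)^{p/2}.
\]
The sum $f(\xi')+f(\xi'')$ is a positive semidefinite form in the signs, with mean $\E f(\xi)$. So \eqref{eq:khin} gives (R2).
\end{proof}

We will repeatedly use this observation: if $\phi(0)=0$ and $\E\phi(\xi)\le0$, then $\phi\le0$ at some \emph{nonzero} outcome of $\xi$.

\subsection{The directional bound}

To exploit (R3), we must place an outcome on the graph of a consistent system.

\begin{lemma}
\label{lem:ext}
Let Assumption~\ref{ass:rank} hold, $\Cd\ne\emptyset$ and $\kappa=\sqrt{p-1}$. If $\xi=(y,\zeta)\neq0$ satisfies $|\Psi\xi|_p\le\kappa|\Delta^\top y|$, then $y\neq0$ and $\zeta=Zy$ for some $Z\in\Cd_\kappa$.
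\end{lemma}

\begin{proof}
By \eqref{eq:rank}, $y\ne0$. Take $Z_0\in\Cd$. If $\zeta=Z_0y$ we are done, so suppose otherwise. Put $a:=\Psi\xi$ and $b(v):=\Psi(v,Z_0v)$, so that $|b(v)|_p\le|\Delta^\top v|$ for all $v\in\real^n$. With $a^*$ from Fact~\ref{fact:smooth}, choose a subspace $H\subset\real^n$ of dimension $n-1$ on which
\[
b(v)^\top a^*=\kappa^2\,v^\top\Delta\Delta^\top y .
\]
This is possible because it is a single homogeneous linear equation in $v$. For $v\in H$, Fact~\ref{fact:smooth} yields
\[
|a+b(v)|_p^2\le\kappa^2\big(|\Delta^\top y|^2+2v^\top\Delta\Delta^\top y+|\Delta^\top v|^2\big)=\kappa^2|\Delta^\top(y+v)|^2 .
\]
Consider the $n$-dimensional subspace $\mathcal V:=\real\xi+\{(v,Z_0v)\colon v\in H\}$. By homogeneity and continuity, $|\Psi(\tilde y,\tilde\zeta)|_p\le\kappa|\Delta^\top\tilde y|$ for all $(\tilde y,\tilde\zeta)\in\mathcal V$. By \eqref{eq:rank}, no nonzero vector of $\mathcal V$ has $\tilde y=0$. Hence $\mathcal V$ is the graph of a matrix $Z$. The inequality on $\mathcal V$ says $Z\in\Cd_\kappa$, and $\xi\in\mathcal V$ says $\zeta=Zy$.
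\end{proof}

We can now state the first main result.

\begin{theorem}
\label{thm:dir}
Let $2\le p<\infty$, let Assumption~\ref{ass:rank} hold and let $\Cd\neq\emptyset$. In discrete or continuous time, consider the convex program
\begin{equation}
\label{eq:prog-d}
\text{find }\ Y,\ P=P^\top\succ0,\ \tau\in\mathcal T\quad\text{such that}\quad\mathrm{LMI}\big(\mb N(\tau,\Delta\Delta^\top)\big)\text{ holds}.
\end{equation}
\begin{enumerate}
\item[(i)] For each solution, $u=YP^{-1}x$ quadratically stabilizes $\Cd$.
\item[(ii)] If some feedback, linear or not, quadratically stabilizes $\Cd_{\sqrt{p-1}}$, then \eqref{eq:prog-d} is feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $Z\in\Cd$, \eqref{eq:dual} gives $\sum_i\tau_i(y^\top d_i(Z))^2\le|\Delta^\top y|^2$ for all $y$. Apply Lemma~\ref{lem:reform}(c).

(ii) Let $(k,P)$ stabilize all of $\Cd_\kappa$ with $\kappa=\sqrt{p-1}$, and suppose \eqref{eq:prog-d} is infeasible. Take $\xi$ from Proposition~\ref{prop:round} for $\mathcal N=\{\mb N(\tau,\Delta\Delta^\top)\colon\tau\in\mathcal T\}$. Then
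\[
\E|\Psi\xi|_p^p\le\kappa^p\sum_i\big(\E(\psi_i^\top\xi)^2\big)^{p/2}\le\kappa^p\big(\E|\Delta^\top y|^2\big)^{p/2}\le\kappa^p\,\E|\Delta^\top y|^p .
\]
The first step uses (R2) and \eqref{eq:gamma}, the second uses (R1) and \eqref{eq:dual}, and the third is Jensen's inequality. So some nonzero outcome satisfies $|\Psi\xi|_p\le\kappa|\Delta^\top y|$. By Lemma~\ref{lem:ext} it equals $(y,Zy)$ with $y\ne0$ and $Z\in\Cd_\kappa$, which contradicts (R3).
\end{proof}

\begin{remark}
\label{rem:large-p}
Against linear feedback, (ii) also holds with $\kappa=(1+\gamma_p^2)^{1/2}$, which is smaller for large $p$. Indeed, the outcome found above then satisfies $|\Psi\xi|_p\le\gamma_p|\Delta^\top y|$. The proof of Lemma~\ref{lem:ext} goes through with $a^*=0$ if Fact~\ref{fact:smooth} is replaced by $|a+b|_p^2\le(1+\gamma_p^{-2})|a|_p^2+(1+\gamma_p^2)|b|_p^2$.
\end{remark}

\subsection{The total bound}

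Under the total bound, noise spent in one direction is unavailable in the others. Program \eqref{eq:prog-d} does not see this, and we account for it with an additional matrix variable.

The function $F(Z):=\sum_i|d_i(Z)|^p$ is strictly convex and coercive by Assumption~\ref{ass:rank}. Its minimizer $\Zc$ is the $\ell_p$ regression estimate. With $r_i:=d_i(\Zc)$, stationarity reads
\begin{equation}
\label{eq:stat}
\sum_i|r_i|^{p-2}\,r_i^\top Mw_i=0\qquad\text{for all }M\in\real^{n\times(n+m)},
\end{equation}
where $|r_i|^0:=1$. To describe the growth of $F$ around $\Zc$, define for $a,b\ge0$
\begin{equation}
\label{eq:Phi}
\Phi(a,b):=(a+b)^p-a^p-pa^{p-1}b=p(p-1)\int_0^1(1-s)(a+sb)^{p-2}b^2\,ds .
\end{equation}
This function is nondecreasing in each argument and homogeneous of degree $p$. The next lemma is proved in Appendix~\ref{app:Phi}.

\begin{lemma}
\label{lem:Phi}
\begin{enumerate}
\item[(a)] For vectors $r$, $v$, we have $|r+v|^p-|r|^p-p|r|^{p-2}r^\top v\le\Phi(|r|,|v|)$.
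\item[(b)] For $a,b\ge0$ and $|c|\le ab$, we have $(a^2+2c+b^2)^{p/2}-a^p-pa^{p-2}c\ge\Phi\big(a,\frac{b}{p-1}\big)$.
\item[(c)] For nonnegative random variables $a$, $b$, we have $\E\Phi(a,b)\le\Phi\big((\E a^p)^{1/p},(\E b^p)^{1/p}\big)$.
\end{enumerate}
\end{lemma}

The second main result bounds the conservatism in two different senses.

\begin{theorem}
\label{thm:tot}
Let $2\le p<\infty$, let Assumption~\ref{ass:rank} hold and let $\Ct\neq\emptyset$. In discrete or continuous time, consider the convex program
\begin{equation}
\label{eq:prog-t}
\begin{aligned}
&\text{find}&&Y,\ P=P^\top\succ0,\ \tau\in\mathcal T,\ S=S^\top\in\real^{n\times n}\\
&\text{such that}&&\mb N(\tau,S)\succeq0\ \text{ and }\ \mathrm{LMI}\big(\mb N(\tau,\,S+(\delta^2-\tr S)I)\big)\text{ holds}.
\end{aligned}
\end{equation}
\begin{enumerate}
\item[(i)] For each solution, $u=YP^{-1}x$ quadratically stabilizes $\Ct$.
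\item[(ii)] If a linear feedback quadratically stabilizes $\Ct_{\gamma_p}$, then \eqref{eq:prog-t} is feasible.
\item[(iii)] If a linear feedback quadratically stabilizes $\Zc+(p-1)\gamma_p\,(\Ct-\Zc)$, then \eqref{eq:prog-t} is feasible.
\end{enumerate}
Statements (ii) and (iii) hold for arbitrary feedback if $\gamma_p$ is replaced by $\hat\gamma_p$.
\end{theorem}

\begin{proof}
(i) Let $Z\in\Ct$ and $G:=\sum_i\tau_id_i(Z)d_i(Z)^\top$. From $\mb N(\tau,S)\succeq0$ and \eqref{eq:N} we get $G-S\succeq0$, and from \eqref{eq:dual} we get $\tr G\le\delta^2$. Hence $G-S\preceq\tr(G-S)I\preceq(\delta^2-\tr S)I$. Apply Lemma~\ref{lem:reform}(c).

For the other statements, suppose \eqref{eq:prog-t} is infeasible. Fix any $(k,P)$ and write $g:=g(k)$. We will find, in each of the two enlarged sets, a system that $(k,P)$ does not stabilize.

\emph{A consequence of infeasibility.} Take $\xi$ from Proposition~\ref{prop:round} for the convex set
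\[
\mathcal N=\{\mb N(\tau,S+(\delta^2-\tr S)I)\colon\tau\in\mathcal T,\ \mb N(\tau,S)\succeq0\}.
\]
If $y$ were identically zero, (R1) with $S=0$ and positive weights would force $\Psi\xi=0$, hence $\xi=0$ by \eqref{eq:rank}. As (R1)--(R3) are invariant under scaling, we may therefore assume $\E|y|^2=1$. Then $\Omega:=\E\,yy^\top$ satisfies $0\preceq\Omega\preceq I$, and (R1) becomes
\begin{equation}
\label{eq:R1t}
\sum_i\tau_i\,\E(\psi_i^\top\xi)^2+\tr\big((I-\Omega)S\big)\le\delta^2\qquad\text{whenever }\tau\in\mathcal T,\ \mb N(\tau,S)\succeq0 .
\end{equation}
Given $\tau\in\mathcal T$, let $Z_\tau$ solve the weighted normal equations $\sum_i\tau_iw_id_i(Z_\tau)^\top=0$, and take $S=\sum_i\tau_id_i(Z_\tau)d_i(Z_\tau)^\top$. The quadratic form of $\mb N(\tau,S)$ at any $(\tilde y,\tilde\zeta)$ is then $\sum_i\tau_i(w_i^\top(\tilde\zeta-Z_\tau\tilde y))^2\ge0$, so this $S$ is admissible in \eqref{eq:R1t}. Define the nonnegative convex functions
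\[
h_i(Z):=\E(\psi_i^\top\xi)^2+d_i(Z)^\top(I-\Omega)d_i(Z).
\]
We have shown $\inf_Z\sum_i\tau_ih_i(Z)\le\delta^2$ for each $\tau\in\mathcal T$. The sum is linear in $\tau$ and convex in $Z$, and $\mathcal T$ is compact and convex. The minimax theorem \cite{Sion} and \eqref{eq:dual} thus give $\inf_Z|h(Z)|_{p/2}\le\delta^2$. The infimum is attained, since $|h(Z)|_{p/2}$ is a continuous coercive function of the vector $((I-\Omega)^{1/2}d_i(Z))_i$, which ranges over an affine space. So there is $Z'$ with
\begin{equation}
\label{eq:cert}
\sum_ih_i(Z')^{p/2}\le\delta^p .
\end{equation}

(ii) Put $d_i':=d_i(Z')$ and
\[
f_i(\xi):=(\psi_i^\top\xi)^2+|y|^2|d_i'|^2-(y^\top d_i')^2 .
\]
These quadratic forms are positive semidefinite, and $\E f_i(\xi)=h_i(Z')$. By (R2), \eqref{eq:cert} and $\E|y|^p\ge1$,
\[
\E\sum_if_i(\xi)^{p/2}\le g^p\delta^p\le g^p\delta^p\,\E|y|^p .
\]
Hence some nonzero outcome has $\sum_if_i(\xi)^{p/2}\le g^p\delta^p|y|^p$, and there $y\neq0$ by \eqref{eq:rank}. For this outcome, set $Z:=Z'+(\zeta-Z'y)y^\top/|y|^2$, so that $Zy=\zeta$. The vectors $d_i(Z)$ and $d_i'$ have the same component orthogonal to $y$, while $y^\top d_i(Z)=\psi_i^\top\xi$. Therefore $|y|^2|d_i(Z)|^2=f_i(\xi)$, which shows $Z\in\Ct_g$. By (R3), $(k,P)$ does not stabilize $Z$.

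(iii) Put $J:=(Z'-\Zc)^\top$ and $\eta_i:=w_i^\top(\zeta-\Zc y)$. Then $\psi_i^\top\xi=r_i^\top y-\eta_i$ and $d_i(Z')=r_i-Jw_i$. Expanding the squares gives $h_i(Z')=|r_i|^2+2c_i+b_i^2$, where
\[
c_i:=-r_i^\top\big(\E[y\eta_i]+(I-\Omega)Jw_i\big),\qquad
b_i:=\big(\E\eta_i^2+w_i^\top J^\top(I-\Omega)Jw_i\big)^{1/2}.
\]
Since $\E(r_i^\top y)^2+r_i^\top(I-\Omega)r_i=|r_i|^2$, the Cauchy--Schwarz inequality gives $|c_i|\le|r_i|b_i$. Moreover, $c_i=r_i^\top Mw_i$ for a matrix $M$ that does not depend on $i$, so $\sum_i|r_i|^{p-2}c_i=0$ by \eqref{eq:stat}. Summing Lemma~\ref{lem:Phi}(b) over $i$ and using \eqref{eq:cert}, we obtain
\begin{equation}
\label{eq:excess}
\sum_i\Phi\Big(|r_i|,\frac{b_i}{p-1}\Big)\le\delta^p-F(\Zc).
\end{equation}
Let $\alpha:=(p-1)g$ and $\nu:=(\E|y|^p)^{1/p}\ge1$. By (R2), $(\E|\eta_i|^p)^{1/p}\le gb_i\le\nu gb_i$. Lemma~\ref{lem:Phi}(c) and \eqref{eq:excess} now yield
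\[
\E\sum_i\Phi\Big(|y||r_i|,\frac{|\eta_i|}{\alpha}\Big)\le\sum_i\Phi\Big(\nu|r_i|,\frac{\nu b_i}{p-1}\Big)\le\big(\delta^p-F(\Zc)\big)\,\E|y|^p .
\]
So some nonzero outcome satisfies
\begin{equation}
\label{eq:outcome}
\sum_i\Phi\Big(|y||r_i|,\frac{|\eta_i|}{\alpha}\Big)\le\big(\delta^p-F(\Zc)\big)|y|^p .
\end{equation}
There $y\neq0$, because $y=0$ would force all $\eta_i=0$ and hence $\xi=0$. For this outcome, set $\hat Z:=\Zc+(\zeta-\Zc y)y^\top/(\alpha|y|^2)$. Then $|d_i(\hat Z)-r_i|=|\eta_i|/(\alpha|y|)$. Sum Lemma~\ref{lem:Phi}(a) over $i$; the linear terms cancel by \eqref{eq:stat}. With \eqref{eq:outcome}, this gives
\[
F(\hat Z)-F(\Zc)\le\sum_i\Phi\Big(|r_i|,\frac{|\eta_i|}{\alpha|y|}\Big)\le\delta^p-F(\Zc).
\]
Thus $\hat Z\in\Ct$. The system $Z:=\Zc+\alpha(\hat Z-\Zc)$ belongs to $\Zc+\alpha(\Ct-\Zc)$ and satisfies $Zy=\zeta$. By (R3), $(k,P)$ does not stabilize it.
\end{proof}

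\section{Discussion and interpretations}
\label{sec:disc}

\subsection{Optimality of the factor $\gamma_p$}
\label{sec:hard}

For $V=[v_1~\cdots~v_N]\in\real^{n\times N}$, let $\sigma(V):=\min_{|z|=1}|V^\top z|_p$. This is the $\ell_p$ error of the best hyperplane through the origin for the points $v_j$.

\begin{fact}[\cite{GRSW}]
\label{fact:hard}
For fixed $p\in(2,\infty)$ and $c\in[1,\gamma_p)$, approximating $\sigma(V)$ within the factor $c$, for rational $V$, is NP-hard.
\end{fact}

\begin{theorem}
\label{thm:hard}
Fix $p\in(2,\infty)$, $\kappa\in[1,\gamma_p)$ and either time domain, and let $\mathcal C_\kappa$ stand for $\Cd_\kappa$ or for $\Ct_\kappa$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time algorithm that, given rational data satisfying Assumption~\ref{ass:rank} and a rational noise bound, accepts whenever a linear feedback quadratically stabilizes $\mathcal C_\kappa$ and rejects whenever no feedback quadratically stabilizes $\mathcal C_1$. The same is true with $\Zc+\kappa(\mathcal C_1-\Zc)$ in place of $\mathcal C_\kappa$.
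\end{theorem}

\begin{proof}
Let $V$ be rational. We may assume it has full row rank, since otherwise $\sigma(V)=0$. Write $\sigma:=\sigma(V)$ and let $z$ be a unit minimizer. Fix a rational $\theta>0$ with $\kappa(1+\theta)^2<\gamma_p$. We take $m=n$, $\Delta=\delta I$, and noise-free data with $T=2N$. For noise-free data $\Zc$ is the true system and $\mathcal C_\kappa=\Zc+\kappa(\mathcal C_1-\Zc)$, so the two claims coincide. Recall that $\Ct_\kappa\subseteq\Cd_\kappa$.

\emph{Discrete time.} Drive $x^+=u$ from the origin with the inputs $v_1,0,v_2,0,\dots,v_N,0$. The samples $(x_i,u_i,x_i^\circ)$ are $(0,v_j,v_j)$ and $(v_j,0,0)$, so Assumption~\ref{ass:rank} holds. Each $(A,B)\in\Cd_\kappa$ satisfies
\[
\sigma|A^\top y|\le|V^\top A^\top y|_p\le\kappa\delta|y|\qquad\text{for all }y .
\]
If $\kappa\delta<\sigma$, then $\|A\|<1$, and $k=0$, $P=I$ stabilize all of $\Cd_\kappa$. If $\delta\ge\sigma$, both systems $(\pm zz^\top,I)$ lie in $\Ct$. From $x=z$ their successors are $k(z)\pm z$. By the parallelogram law one of them violates \eqref{eq:stab}, whatever $k$ and $P$ are.

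\emph{Continuous time.} Sample $\dot x=-x+u$ at $(x_i,u_i)=(v_j,0)$ and $(0,\theta v_j)$. One trajectory can visit these points, since the input is free between samples. If $\kappa\delta<\sigma$, the same estimate gives $\|A+I\|<1$ on $\Cd_\kappa$, and again $k=0$, $P=I$ work. If $\delta\ge(1+\theta)\sigma$, the system $(zz^\top-I,\,I-zz^\top)$ lies in $\Ct$. It has $z^\top(Ax+Bu)=0$ for all $x$, $u$, so \eqref{eq:stab} fails at $x=Pz$.

In both cases the algorithm must accept if $\delta<\sigma/\kappa$ and reject if $\delta\ge(1+\theta)\sigma$. The number $|\log\sigma|$ is polynomially bounded in the encoding length of $V$. Running the algorithm on polynomially many integer powers of $1+\theta$, we find a $\delta$ that is accepted while $(1+\theta)\delta$ is rejected. Then $\delta/(1+\theta)<\sigma\le\kappa(1+\theta)\delta$. This determines $\sigma$ within the factor $\kappa(1+\theta)^2$, and Fact~\ref{fact:hard} applies.
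\end{proof}

Thus, if $\mathrm P\ne\mathrm{NP}$, the constant of Theorem~\ref{thm:tot}(ii) is optimal for every $p$. The constant of Remark~\ref{rem:large-p} is asymptotically optimal as $p\to\infty$, and that of Theorem~\ref{thm:dir} has the optimal order. For dilations we leave a gap between $\gamma_p$ and $(p-1)\gamma_p$.

\subsection{Comparison with the energy-based conditions of \cite{BDT}}

For $p=2$, all factors in Theorems~\ref{thm:dir} and \ref{thm:tot} equal one. By Lemma~\ref{lem:reform}(a), increasing the weights preserves feasibility of \eqref{eq:prog-d}, so one may take $\tau_i=1$. Program \eqref{eq:prog-d} is then the LMI of \cite[Thms.~1--2]{BDT}, and Theorem~\ref{thm:dir} recovers its necessity and sufficiency.

For $p>2$, the results of \cite{BDT} can be applied through H\"older's inequality, which gives $DD^\top\preceq T^{1-2/p}\Delta\Delta^\top$. This amounts to freezing $\tau_i=T^{2/p-1}$, and the resulting loss is unbounded. Take the discrete-time data of Section~\ref{sec:hard} with $n=1$ and $V=[1~0~\cdots~0]$. Stabilization is possible exactly for $\delta<1$, and \eqref{eq:prog-d} is feasible for $\delta<1/\sqrt{p-1}$, whatever $T$ is. The H\"older ellipsoid, instead, contains the systems $(\pm1,1)$ as soon as $\delta\ge T^{1/p-1/2}$, and then it cannot be quadratically stabilized.

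\subsection{Noise inflation and dilation}

For noise-free data, inflating the noise level is the same as dilating the consistent set, and Theorem~\ref{thm:tot}(ii) is the stronger converse. The situation changes when the noise bound is nearly tight, that is, when $F(\Zc)$ is close to $\delta^p$. Then $\Ct$ shrinks to the point $\Zc$, whereas $\Ct_{\gamma_p}$ does not for $p>2$. Theorem~\ref{thm:tot}(iii) shows that \eqref{eq:prog-t} benefits from this shrinking. In particular, suppose that the true system lies in $\Ct$ and that a linear feedback quadratically stabilizes a ball of radius $\rho$ around it. Then \eqref{eq:prog-t} is feasible once the diameter of $\Ct$ is at most $\rho/(1+(p-1)\gamma_p)$.

Our converses are relative to quadratic Lyapunov functions, and they do not cover $p<2$ or $p=\infty$.

\section{Examples}
\label{sec:ex}

Both examples can be verified by hand. They are in discrete time, with $n=2$, $m=1$, $A_\star=0$ and $B_\star=0$. We write $e_1,e_2$ for the standard basis of $\real^2$.

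\subsection{The variable $S$ is needed for the dilation bound}

Let the states be $0,e_1,0,e_2,0,0$, the inputs $0,0,0,0,1$, and $\delta=2^{1/p}$. Assumption~\ref{ass:rank} holds. Every $Z$ has $d_0(Z)=e_1$ and $d_2(Z)=e_2$, which exhausts the budget. So $\Ct=\{0\}$, and \eqref{eq:prog-t} is feasible by Theorem~\ref{thm:tot}(iii).

With $S=0$, program \eqref{eq:prog-t} becomes \eqref{eq:prog-d} for $\Delta=\delta I$. The unstabilizable system $(e_1e_1^\top,0)$ belongs to $\Cd$, because $2|y_1|^p+|y_2|^p\le2|y|^p$. By Theorem~\ref{thm:dir}(i), that program is infeasible. Hence it satisfies no dilation bound relative to $\Ct$, with any factor. The same system lies in $\Ct_{\gamma_p}$ when $\gamma_p^p\ge3/2$, for instance when $p\ge3$. So (iii) applies here although (ii) does not.

\subsection{A less conservative sufficient condition for instantaneous bounds}

The proof of Theorem~\ref{thm:tot}(i) is also valid for the instantaneous bound $|d_i|\le\delta$, with $\mathcal T=\{\tau\ge0\colon\sum_i\tau_i\le1\}$. For $S=0$ this gives, in strict and normalized form, the S-procedure condition of \cite{WCM,Tradeoffs}. A free $S$ improves on it strictly. Let $\delta=1$, let the states be
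\[
e_1,\ e_1,\ -e_1,\ e_2,\ e_2,\ -e_2,\ -e_2,\ e_2,
\]
and let the inputs be $0,0,0,0,0,1,1$.

Choose $\tau_2=0$, all other weights equal to $1/6$, and $S=\diag(1/3,2/3)$. Then $\tr S=1$, and both matrices $\mb N$ in \eqref{eq:prog-t} equal $\smat{0&0\\0&\mb A}$ with $\mb A\succ0$. Hence $Y=0$ and a small multiple $P$ of the identity complete a solution.

For $S=0$ there is no solution. To see this, use Lemma~\ref{lem:reform}(a) at the four points $\xi=(e_j,\pm e_j,0)$, $x=\pm Pe_j$, where $q=0$. Feasibility would require $\xi^\top\mb N\xi>0$ at each of them. The four values, however, add up to $2\sum_i\tau_i(|x_i^\circ|^2+|x_i|^2)-4=4\sum_i\tau_i-4\le0$.

\appendix

\section{Proof of the last inequality in \eqref{eq:gamma}}
\label{app:gamma}

We compare $\ln\hat\gamma_p^p=(p-1)\ln2+\ln\Gamma(\frac{p+1}2)-\frac12\ln\pi$ with $\frac p2\ln(p-1)$. Both vanish at $p=2$. Since $\Gamma'(t)/\Gamma(t)\le\ln t$ for $t>0$, the first has derivative at most $\frac12\ln(2p+2)$. The second has derivative $\frac12(\ln(p-1)+s)$, where $s:=p/(p-1)$. As $(2p+2)/(p-1)=4s-2$, it suffices to show $4s-2\le e^s$. The tangent to the exponential at $\ln4$ gives $e^s\ge4s+4-4\ln4>4s-2$.

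\section{Proof of Lemma~\ref{lem:Phi}}
\label{app:Phi}

(a) The Hessian of $|\cdot|^p$ at $r+sv$ has norm at most $p(p-1)(|r|+s|v|)^{p-2}$. Compare Taylor's formula with the integral in \eqref{eq:Phi}.

(b) The case $a=0$ is immediate, so by homogeneity let $a=1$. The left side is convex in $c$, with derivative $p[(1+2c+b^2)^{p/2-1}-1]$. Its minimum over $|c|\le b$ is attained at $c=-b^2/2$ if $b\le2$, and at $c=-b$ if $b\ge2$. The minimum therefore equals
\[
L(b):=\tfrac p2b^2\ \text{ for }b\le2,\qquad L(b):=(b-1)^p-1+pb\ \text{ for }b\ge2 .
\]
Let $\beta:=p-1\ge1$ and $U(b):=\Phi(1,b/\beta)$. The function $L$ is continuous, $U(0)=L(0)=0$, and $U'(b)=\frac p\beta[(1+b/\beta)^\beta-1]$. So it suffices to prove $U'\le L'$, that is,
\begin{equation}
\label{eq:two}
(1+b/\beta)^\beta\le1+\beta b\ \text{ for }0\le b\le2,\qquad
(1+b/\beta)^\beta\le1+\beta+\beta(b-1)^\beta\ \text{ for }b\ge2 .
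\end{equation}
At $b=2$ both read $(1+2/\beta)^\beta\le1+2\beta$. This is an equality for $\beta=1$. It persists for $\beta\ge1$, because the trapezoidal bound $\ln\frac{\beta+2}{\beta}\le\frac1\beta+\frac1{\beta+2}$ gives
\[
\frac{d}{d\beta}\Big[\beta\ln\frac{\beta+2}{\beta}\Big]=\ln\frac{\beta+2}{\beta}-\frac2{\beta+2}\le\frac{2}{\beta(\beta+2)}\le\frac2{1+2\beta}=\frac{d}{d\beta}\ln(1+2\beta).
\]
The first inequality in \eqref{eq:two} now follows from convexity in $b$, since it holds at $b=0$ and $b=2$. For $b\ge2$, write $1+\frac b\beta=(1+\frac2\beta)\frac{(\beta+1)+(b-1)}{\beta+2}$. Convexity of $t\mapsto t^\beta$ and $1+2\beta\le\beta(\beta+2)$ give
\[
(1+b/\beta)^\beta\le(1+2\beta)\Big(1+\frac{(b-1)^\beta-1}{\beta+2}\Big)\le1+2\beta+\beta\big((b-1)^\beta-1\big),
\]
which is the second inequality in \eqref{eq:two}.

(c) Let $\bar a:=(\E a^p)^{1/p}$ and $\bar b:=(\E b^p)^{1/p}$. The inequalities of H\"older and Minkowski give $\E[(a+sb)^{p-2}b^2]\le(\bar a+s\bar b)^{p-2}\bar b^2$. Insert this in the integral in \eqref{eq:Phi}.

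\end{document}
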